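# Strategy Derivation for Mean-Payoff Games from a Single Winning Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver that only reports who wins each vertex of a mean-payoff game can be made to produce strategies, but the standard reduction may call it linearly many times. We show that one call suffices. From a game with $n$ vertices, $m$ edges and integer weights of absolute value at most $W$, we construct a mean-payoff game with $O(m\log(nW))$ vertices and edges and weights $O(n^2W)$. Its winning partition yields positional winning strategies for both players, and all minimum initial credits, in the original game. Construction and decoding take $O(m\log(nW))$ arithmetic operations. With $O(\log(nW))$ preliminary calls on reweighted subgames, the method also gives the values and optimal strategies. The logarithmic gadget size is optimal for local reductions, which replace each vertex by a gadget.

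## 1 Introduction

A mean-payoff game [7, 10] is played by two players, Max and Min, who move a token forever along the edges of a weighted graph. The owner of the current vertex chooses the next edge. Max wins if the long-run average weight is positive, and Min wins otherwise. Each vertex is won by one of the players, and the resulting division of the vertices is the *winning partition*. Parity games reduce to these games [11], and energy games are equivalent to them [2].

Applications rarely stop at the partition. A controller is a strategy for one player, a counterexample is a strategy for the other, and the resources that a controller needs are given by its minimum initial credit. Algorithms, however, do not always provide these. The quasi-polynomial variants of Zielonka's algorithm build no strategies (see [12]). The deterministic quasi-polynomial algorithm for mean-payoff games [14] computes the partition, and obtains strategies by a further reduction.

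This raises the question of whether strategies cost more than winners. Gazda and Willemse [9] studied it for the small progress measures algorithm, where the second player's strategy used to raise the exponent of the running time. They closed the gap by modifying the algorithm, guided by an operational reading of its measures. They also observed that knowing the partition of a parity game does not make its strategies easy to find. For mean-payoff games, Dorfman and Zwick [6] recently answered a question of Andersson and Miltersen [1] by proving that even the exact values do not help, up to polynomial factors.

The opposite direction is classical, but expensive. Zwick and Paterson [15] find strategies by deleting edges and solving the game again, once or more for every vertex that has a choice. Credits can be found by a separate binary search for each vertex. The savings we know of for mean-payoff games, such as those of Comin and Rizzi [5], use the internal state of a particular algorithm. Now that these games are solvable in polynomial time (see [4] for explicit bounds), polynomial equivalences say little, and what matters is whether the two tasks have the same exponent.

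Our *first* contribution is to show that they do, for running times expressed in the number of edges and up to factors polylogarithmic in $nW$. The winning partition of one game, larger by a factor $O(\log(nW))$, contains every binary digit of a progress measure that serves both players (Theorem 3). The reduction is deterministic and treats the solver as a black box. Values and optimal strategies follow with logarithmically many additional calls (Theorem 4). We do not improve the bounds of [4], whose algorithms already produce strategies. The point is that the reduction applies to every solver.

Our *second* contribution is a matching lower bound. A reduction that replaces each vertex by a gadget, as ours does, needs gadgets of size $\Omega(\log(nW))$ in the worst case, even for vertices with one outgoing edge (Theorem 5).

The measure of Section 3 is a clipped version of the potentials of [10] and the energy progress measures of [3]. Its defining equation also appears in [13], and we claim no novelty for it. Letting two opponents narrow down a disagreement is familiar from refereed games [8]. The new ingredient is the game of Section 4, in which the players argue about a threshold of which only a scale and five bits are remembered.

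## 2 Preliminaries

### 2.1 Mean-Payoff Games

**Definition 1.** A *mean-payoff game* is a tuple $G=(V,E,w,(V_{\rm Max},V_{\rm Min}))$. Here $(V,E)$ is a finite directed graph in which every vertex has an outgoing edge, $w:E\to\mathbb Z$ assigns weights, and $(V_{\rm Max},V_{\rm Min})$ partitions $V$ by ownership.

We write $n=|V|\ge2$ and $m=|E|$, and $W\ge1$ is an integer bound on the absolute weights. A *play* is an infinite path. Its *payoff* is the limit superior of the average weights of its prefixes, and Max wins it if and only if the payoff is positive. A strategy is *positional* if it fixes one outgoing edge at each vertex of its player. It *allows* those edges and all edges of the opponent.

We use the following facts [7, 10]. Every vertex $v$ has a value $\mathrm{val}(v)$, which is the mean weight of a simple cycle. Each player has a positional strategy that guarantees the value from every vertex. Consequently, edges leaving vertices of Max never increase the value, edges leaving vertices of Min never decrease it, and the edges chosen by optimal strategies preserve it.

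A *solver* is any procedure that returns the set $\{v\mid \mathrm{val}(v)>0\}$ of vertices won by Max.

The *credit* $\mathrm{cr}(v)$ is the least $c\in\mathbb N$ such that Min can keep the weight of every prefix of the play from $v$ at most $c$. It is $\infty$ if there is no such $c$. This is the minimum initial credit of the energy game in which Min pays the weights.

We shall also use that every finite path decomposes into simple cycles and one simple path with the same endpoints.

### 2.2 Min-Max Systems

**Definition 2.** A *min-max system* $S$ is a finite directed graph with integer edge weights $w$, whose nodes are *max nodes*, *min nodes* and *terminals*. A terminal $v$ has an integer constant $c_v$ and no outgoing edge. Every other node has an outgoing edge.

For an integer vector $x$ indexed by the nodes and an edge $e=(v,z)$, put
$$x_e=w(e)+x_z .$$
The vector $x$ is a *solution* if $x_v=c_v$ at each terminal, and $x_v$ is the maximum (minimum) of $x_e$ over the edges leaving $v$ at each max (min) node. A solution is *$L$-bounded*, for $L\ge1$, if all $x_v$ and all $x_e$ lie in $[0,2^L)$. An edge $e=(v,z)$ is *tight* if $x_e=x_v$.

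We write $|S|$ for the total number of nodes and edges. Note that a cycle of tight edges has weight zero.

## 3 A Progress Measure for Both Players

Fix a game $G$ and put
$$\hat w=(n+1)w-1,\qquad U=(n+1)W+1,\qquad M=2nU .$$
Then $|\hat w|\le U$. A simple cycle $C$ has between $1$ and $n$ edges, so
$$w(C)\le0\ \Rightarrow\ \hat w(C)<0,\qquad\quad w(C)\ge1\ \Rightarrow\ \hat w(C)>0. \tag{1}$$

**Definition 3.** A *two-sided measure* is a function $\rho:V\to\{0,\dots,M\}$ such that, for all $v$,
$$\rho(v)=\mathrm{clip}\Big(\operatorname*{ext}_{(v,z)\in E}\ \big(\hat w(v,z)+\rho(z)\big)\Big).$$
Here ext is the maximum on $V_{\rm Max}$ and the minimum on $V_{\rm Min}$, and $\mathrm{clip}(y)=\min(M,\max(0,y))$. An edge attaining ext is *greedy*.

The right-hand side is monotone in $\rho$, so a two-sided measure exists by Tarski's theorem. Fix one, and let $\sigma_{\rm Max}$ and $\sigma_{\rm Min}$ be positional strategies that choose greedy edges.

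**Lemma 1.** Every vertex $v$ satisfies $\rho(v)\le(n-1)U$ or $\rho(v)\ge(n+1)U$.

*Proof.* Follow greedy edges from $v$ as long as the measure is neither $0$ nor $M$. Each edge $(u,z)$ taken satisfies $\rho(u)=\hat w(u,z)+\rho(z)$. By (1), no vertex repeats. So we reach measure $0$ or $M$ within $n-1$ steps, each of which changes the measure by at most $U$. ∎

**Theorem 1.** If $\rho(v)>nU$, then $\sigma_{\rm Max}$ wins from $v$ and $\mathrm{cr}(v)=\infty$. Otherwise $\sigma_{\rm Min}$ wins from $v$, we have $\mathrm{cr}(v)=\lceil\rho(v)/(n+1)\rceil$, and this credit suffices for $\sigma_{\rm Min}$.

*Proof.* Definition 3 gives, for each edge $e=(u,z)$,
$$\rho(u)\le\hat w(e)+\rho(z)\quad\text{if }\rho(u)>0\text{ and }\sigma_{\rm Max}\text{ allows }e, \tag{2}$$
$$\rho(u)\ge\hat w(e)+\rho(z)\quad\text{if }\rho(u)<M\text{ and }\sigma_{\rm Min}\text{ allows }e. \tag{3}$$

Consider a play allowed by $\sigma_{\rm Max}$ that never meets measure $0$. By (2) and (1), every simple cycle formed from its edges has $w$-weight at least $1$. Its prefix weights therefore grow linearly. If $\rho(v)>nU$, then (2) and Lemma 1 keep the measure above $nU$ on every play from $v$ allowed by $\sigma_{\rm Max}$. This proves the first claim.

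Now let $\rho(v)\le nU$ and $c=\lceil\rho(v)/(n+1)\rceil$. By (3) and Lemma 1, plays from $v$ allowed by $\sigma_{\rm Min}$ keep the measure at most $(n-1)U$. By (3) and (1), their simple cycles have $w$-weight at most $0$. So any prefix weighs at most as much as some allowed simple path $\pi$ from $v$. For that path,
$$(n+1)w(\pi)-(n-1)\le\hat w(\pi)\le\rho(v),$$
whence $w(\pi)\le c$. Thus $\sigma_{\rm Min}$ wins with credit $c$.

Conversely, consider a play from $v$ allowed by $\sigma_{\rm Max}$. Either its prefix weights are unbounded, or it reaches measure $0$. In the latter case, the shortest prefix $\pi$ that does so has $(n+1)w(\pi)\ge\hat w(\pi)\ge\rho(v)$ by (2). Hence $\mathrm{cr}(v)\ge c$. ∎

## 4 Reading a Solution off a Winning Partition

Throughout this section, $S$ is a min-max system with no simple cycle of weight zero, and $x$ is an $L$-bounded solution. We build a game from $S$ and $L$ alone whose winning partition reveals $x$.

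### 4.1 Key Observation

We first describe the idea informally. Let one player, *High*, claim that $x_v\ge\theta$, and let the other, *Low*, claim that $x_v<\theta$. High chooses the edge $e=(v,z)$ at a max node, and Low chooses it at a min node. The argument then continues at $z$ with threshold $\theta-w(e)$. Storing $\theta$ multiplies the size of the system by about $2^L$.

We store only a *level* $k$, such that $\theta$ is a multiple of $2^k$ within about $3\cdot2^k$ of $x_v$, and the residue of $\theta/2^k$ modulo 32. Information is lost at both ends of the number.

*The low digits* are lost because the threshold has to be rounded. We allow rounding only at the request of the player whose claim it makes harder, and that player is paid exactly the distance moved. For a truthful player, the money received plus the distance between the threshold and the truth is unchanged.

*The high digits* are needed again when the level rises, and then both players are asked for them. A lie about a high digit is a large lie. The argument restarts halfway between the two answers, which leaves the truthful player further from the threshold than before.

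The truthful player thus never loses on balance, and gains on every cycle. A mean-payoff condition can detect this.

### 4.2 The Threshold Game

Residues are taken in $\mathbb Z_{32}$, and $\delta(a,b)\in\{0,\dots,16\}$ denotes their circular distance.

**Definition 4.** The *threshold game* $T(S,L)$ has the following *positions*, where $v$ ranges over nodes, $e$ over edges, and $t,a_{\rm Max},a_{\rm Min}$ over residues:

- $\mathsf{At}(v,k,t)$ and $\mathsf{Down}(e,k,t)$, for $0\le k<L$;
- $\mathsf{Up}(e,k,t)$, for $0\le k\le L$;
- $\mathsf{Far}(v,k,a_{\rm Max},a_{\rm Min})$, for $0\le k\le L$ and $\delta(a_{\rm Max},a_{\rm Min})\ge3$.

Each $\mathsf{At}$, $\mathsf{Down}$ and $\mathsf{Up}$ position comes in two copies, according to which of Max and Min has the role High. Roles are assigned by rule R4 and are otherwise kept.

Three kinds of position are *final*.

- $\mathsf{At}(v,k,t)$ with $v$ a terminal is won by High if $\lfloor c_v/2^k\rfloor-t\in\{0,1,2\}$ modulo 32, and by Low otherwise.
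- $\mathsf{Up}(e,L,t)$ is won by High if $t\in\{-2,-1,0\}$, and by Low otherwise.
- $\mathsf{Far}(v,L,a_{\rm Max},a_{\rm Min})$ is won by Max if $a_{\rm Max}=0$, and by Min otherwise.

From every other position one *round* is played. In the rules below $e=(v,z)$, and when both players name a residue, Max goes first.

**R1. At $\mathsf{At}(v,k,t)$.** High chooses an edge $e$ leaving $v$ if $v$ is a max node, and Low does so if $v$ is a min node. Go to $\mathsf{Up}(e,k,t)$.

**R2. At $\mathsf{Up}(e,k,t)$.** High may *widen*. If High declines, Low may widen. If both decline, go to $\mathsf{Down}(e,k,t)$.

If a player widens, let $s=0$ when $t$ is even. When $t$ is odd, let $s=1$ if High widened and $s=-1$ if Low did. High receives $s2^k$. Each player $P$ then names one of the two residues $t_P$ with $2t_P=t+s$.

- If both name the same residue $t'$, go to $\mathsf{Up}(e,k+1,t')$.
- Otherwise each player $P$ names some $a_P\in t_P+\{-2,-1,0,1\}$. Go to $\mathsf{Far}(v,k+1,a_{\rm Max},a_{\rm Min})$.

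**R3. At $\mathsf{Down}(e,k,t)$.** Write $w(e)=q2^k+r$ with $0\le r<2^k$. If $r=0$, go to $\mathsf{At}(z,k,t-q)$. Otherwise $k\ge1$, and the following offers are made in order.

- High may move to $\mathsf{At}(z,k,t-q)$ and receive $r$.
- If High declines, Low may move to $\mathsf{At}(z,k,t-q-1)$ and receive $2^k-r$.
- If both decline, go to $\mathsf{Down}(e,k-1,2t)$.

**R4. At $\mathsf{Far}(v,k,a_{\rm Max},a_{\rm Min})$.** Let $\delta$ be the distance between the two residues.

- If $\delta\ge6$, each player $P$ names $a'_P$ with $a_P\in\{2a'_P,\,2a'_P+1\}$. Go to $\mathsf{Far}(v,k+1,a'_{\rm Max},a'_{\rm Min})$.
- If $\delta\le5$, assign the roles so that $a_{\rm High}=a_{\rm Low}+\delta$. Go to $\mathsf{At}(v,k,a_{\rm Low}+\lceil\delta/2\rceil)$.

This completes the definition. The rules respect the condition on $\mathsf{Far}$ positions. In R2, distinct residues $t_P$ are 16 apart, so the $a_P$ are at least 13 apart. In R4, if the $a'_P$ were at most 2 apart, then the $a_P$ would be at most 5 apart.

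To view $T(S,L)$ as a mean-payoff game, unfold each round into its tree of choices. An amount received by Max is placed as a weight on the last edge of the round, and an amount received by Min is placed there with the opposite sign. All other edges of a round have weight zero. A final position gets a loop of weight $1$ if Max wins it, and of weight $-1$ otherwise.

A round of type R1 has size proportional to the out-degree of $v$, and all other rounds have constant size. So the game has $O(|S|L)$ vertices and edges, and its weights have absolute value at most $2^{L-1}$.

**Example 1.** Consider $x_v=\min(x_v+1,\ x_z)$, where $z$ is a terminal with constant 11, and let $L=4$. Then $x_v=11$. Let Max be High.

The position $\mathsf{At}(v,3,1)$ stands for the threshold 8. Suppose that nobody widens. If Min moves to $z$, the play reaches a final position won by High. If Min takes the loop, Max accepts the offer in R3, receives 1, and returns to the same position.

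The position $\mathsf{At}(v,2,3)$ stands for the threshold 12, and Min takes the edge to $z$. Max can widen, moving the threshold to 16 and receiving 4, and can then name the false residue 18 instead of 2. Min names $\lfloor11/8\rfloor=1$ on entering $\mathsf{Far}$, names 0 in the next round, and wins.

### 4.3 Correctness

Fix a player $P\in\{{\rm Max},{\rm Min}\}$. At a position with roles, level $k$ and residue $t$, a *threshold* is an integer $\theta=\tau2^k$ with $\tau\equiv t \pmod{32}$. The *margin* of $P$ on an integer $y$ is
$$\mu(y)=\begin{cases}y-\theta+\tfrac12&\text{if $P$ is High,}\\[2pt] \theta-y-\tfrac12&\text{if $P$ is Low.}\end{cases}$$
It is never an integer, and it is positive exactly when the claim of $P$ is true of $y$. For a positive integer $R$,
$$|\mu(y)|<R2^k\iff \lfloor y/2^k\rfloor-\tau\in\{-R,\dots,R-1\}. \tag{4}$$

**Definition 5.** A position is *sound for $P$* if it meets the condition below, for some threshold in the first three cases. Its *potential* $\Phi$ is then given by the last column.

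| Position | Condition | $\Phi$ |
|---|---|---|
| $\mathsf{At}(v,k,t)$ | $0<\mu(x_v)<3\cdot2^k$ | $\mu(x_v)$ |
| $\mathsf{Up}(e,k,t)$, $e=(v,z)$ | $-3\cdot2^k<\mu(x_v)<3\cdot2^k$, $\ \mu(x_e)>0$, $\ \mu(x_e)\ge\mu(x_v)$ | $\mu(x_v)$ |
| $\mathsf{Down}(e,k,t)$ | $0<\mu(x_e)<2\cdot2^k$ | $\mu(x_e)$ |
| $\mathsf{Far}(v,k,a_{\rm Max},a_{\rm Min})$ | $a_P\equiv\lfloor x_v/2^k\rfloor \pmod{32}$ | $2^{k+1}$ if $\delta\ge6$, and $2^k$ if $\delta\le5$ |

By (4), at most one threshold meets the condition, so $\Phi$ is well defined.

**Lemma 2.** A final position that is sound for $P$ is won by $P$.

*Proof.* At a terminal $v$, soundness places $\lfloor c_v/2^k\rfloor-\tau$ in $\{0,1,2\}$ if $P$ is High, and in $\{-3,-2,-1\}$ if $P$ is Low.

At $\mathsf{Up}(e,L,t)$ we have $\lfloor x_v/2^L\rfloor=0$, so $\tau\in\{-2,\dots,3\}$ by (4). Since $\mu(x_e)>0$, player $P$ is High exactly when $x_e\ge\tau2^L$. As $0\le x_e<2^L$, this means $\tau\le0$.

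At a $\mathsf{Far}$ position of level $L$, we have $a_P=0$, and the opponent's residue is different. ∎

The *income* of $P$ in a round is the amount $P$ receives minus the amount the opponent receives. The *gain* of a round between sound positions is this income plus the change in $\Phi$.

**Lemma 3.** From a non-final position that is sound for $P$, player $P$ can play the round so that it ends in a position sound for $P$, with non-negative gain. Moreover, the gain is positive if the round leads from $\mathsf{Up}$ to $\mathsf{Far}$, or from $\mathsf{Up}$ to $\mathsf{Down}$ on an edge that is not tight.

*Proof.* We use one observation repeatedly. If the threshold moves by $\Delta$ and High has income $\Delta$, then the income of $P$ and the change in the margin of $P$ cancel, whichever role $P$ has.

*Rule R1.* If $P$ chooses the edge, $P$ takes a tight one, and $\mu(x_e)=\mu(x_v)$. If the opponent chooses, there are two cases. Either $P$ is High at a min node, so that $x_e\ge x_v$, or $P$ is Low at a max node, so that $x_e\le x_v$. In all cases $\mu(x_e)\ge\mu(x_v)>0$. The next position is sound, and the gain is zero.

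*Rule R2.* When asked, $P$ widens if and only if $\mu(x_e)>2\cdot2^k$.

If both players decline, then $0<\mu(x_e)<2\cdot2^k$, so the $\mathsf{Down}$ position is sound. The gain is $\mu(x_e)-\mu(x_v)\ge0$, and it is zero only if $e$ is tight.

Suppose that a player widens. Put $\theta'=\theta+s2^k$, which is a multiple of $2^{k+1}$, and let $\mu'$ be the margin with respect to $\theta'$. If $P$ widened, then $\mu'(x_e)\ge\mu(x_e)-2^k>0$. If the opponent widened, then $\mu'(x_e)\ge\mu(x_e)>0$. In both cases $\mu'(x_e)\ge\mu'(x_v)$, and
$$|\mu'(x_v)|<4\cdot2^k=2\cdot2^{k+1}. \tag{5}$$
The income of $P$ is $\mu(x_v)-\mu'(x_v)$.

Player $P$ names the residue of $\theta'/2^{k+1}$. If the opponent agrees, the new $\mathsf{Up}$ position is sound and the gain is zero. If not, $P$ names the residue of $\lfloor x_v/2^{k+1}\rfloor$, which is permitted by (4) and (5). The resulting $\mathsf{Far}$ position is sound. It has level $k+1$ and distance at least 13, so its potential is $2^{k+2}$. The gain is $2^{k+2}-\mu'(x_v)$, which is positive by (5).

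*Rule R3.* The margin on $x_e$ with respect to $\theta$ equals the margin on $x_z$ with respect to
$$\theta-w(e)=(\tau-q)2^k-r .$$
If $r=0$, the next position is therefore sound, with gain zero.

Let $r>0$. High's offer moves this number up by $r$, to $(\tau-q)2^k$. Low's offer moves it down by $2^k-r$, to $(\tau-q-1)2^k$. In both cases the income of High equals the displacement. Player $P$ accepts an offer if and only if the resulting margin is positive.

If $P$ accepts, the margin decreases and stays positive. If the opponent accepts, it increases by less than $2^k$. Either way it lies in $(0,3\cdot2^k)$, so the $\mathsf{At}$ position is sound, with gain zero.

If both decline, then $\mu(x_e)<2^k=2\cdot2^{k-1}$, because the offer that $P$ declined would have reduced the margin by less than $2^k$. So $\mathsf{Down}(e,k-1,2t)$ is sound with the same threshold, and the gain is zero.

*Rule R4.* If $\delta\ge6$, player $P$ names the residue of $\lfloor x_v/2^{k+1}\rfloor$. The next position is sound and has potential at least $2^{k+1}$, so the gain is non-negative.

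If $\delta\in\{3,4,5\}$, let $c=\lfloor x_v/2^k\rfloor$.

- If $P$ becomes Low, take $\tau=c+\lceil\delta/2\rceil$. Then $\mu(x_v)/2^k$ lies strictly between $\lceil\delta/2\rceil-1$ and $\lceil\delta/2\rceil$.
- If $P$ becomes High, take $\tau=c-\lfloor\delta/2\rfloor$. Then $\mu(x_v)/2^k$ lies strictly between $\lfloor\delta/2\rfloor$ and $\lfloor\delta/2\rfloor+1$.

In both cases $\tau\equiv a_{\rm Low}+\lceil\delta/2\rceil$ and $2^k<\mu(x_v)<3\cdot2^k$. The $\mathsf{At}$ position is sound, and the gain is positive. ∎

**Lemma 4.** Player $P$ wins from every position that is sound for $P$.

*Proof.* Let $P$ play every round as in Lemma 3. All positions visited are sound, so $P$ wins if a final position is reached, by Lemma 2. Suppose that none is reached.

Consider a non-empty sequence of rounds that starts and ends at the same position. The level strictly increases in rounds from $\mathsf{Up}$ to $\mathsf{Up}$ and from $\mathsf{Far}$ to $\mathsf{Far}$, and strictly decreases in rounds from $\mathsf{Down}$ to $\mathsf{Down}$. Read cyclically, the sequence therefore consists of blocks of the forms
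$$\mathsf{At}\ \mathsf{Up}^+\ \mathsf{Down}^+\qquad\text{and}\qquad\mathsf{At}\ \mathsf{Up}^+\ \mathsf{Far}^+ .$$
If all its gains were zero, then by Lemma 3 every block would have the first form and would traverse a tight edge. These edges would form a closed walk, and $S$ would have a simple cycle of weight zero. So some round has positive gain. That gain is at least $\frac12$, since all gains are multiples of $\frac12$.

Let $N$ be the number of positions. In any $N$ consecutive rounds some position repeats, so the first $j$ rounds have total gain at least $\frac12\lfloor j/N\rfloor$. The potential is bounded, and each round has a bounded number of edges. Hence the total income of $P$ grows linearly with the length of the play. The payoff is positive if $P$ is Max and negative if $P$ is Min. ∎

We now obtain the main result of this section.

**Theorem 2.** Let $S$ be a min-max system with no simple cycle of weight zero, and let $x$ be an $L$-bounded solution. Let $v$ be a node, $0\le k<L$, and $c=\lfloor x_v/2^{k+1}\rfloor$. Then Max wins $T(S,L)$ from $\mathsf{At}(v,k,2c+1)$, in the copy where Max is High, if and only if binary digit $k$ of $x_v$ is 1.

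*Proof.* Take $\theta=(2c+1)2^k$. Then $|x_v-\theta+\frac12|<2^k$, and the digit is 1 exactly when $x_v\ge\theta$. So the position is sound for Max if the digit is 1, and sound for Min if it is 0. Apply Lemma 4. ∎

## 5 The Reduction

### 5.1 Winning Strategies and Credits

We express Definition 3 as a min-max system $S(G)$. Each vertex $v$ of $G$ contributes two nodes, $v$ and $v'$, and two terminals, with constants $U$ and $U+M$. With $z$ ranging over the successors of $v$, the equations are
$$x_v=\min(U+M,\ x_{v'}),\qquad x_{v'}=\max\Big(U,\ \max_z\big(\hat w(v,z)+x_z\big)\Big)\qquad\text{for }v\in V_{\rm Max},$$
$$x_v=\max(U,\ x_{v'}),\qquad x_{v'}=\min\Big(U+M,\ \min_z\big(\hat w(v,z)+x_z\big)\Big)\qquad\text{for }v\in V_{\rm Min}.$$
Let $L$ be the least integer with $2^L>M+2U$.

**Algorithm 1** (strategy derivation with one call).

1. Build $T(S(G),L)$ and call the solver on it.
2. For each $v\in V$, start with $c=0$. For $k=L-1,\dots,0$, replace $c$ by $2c+1$ if Max wins $\mathsf{At}(v,k,2c+1)$ as High, and by $2c$ otherwise. Then set $\rho(v)=c-U$.
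3. Return a greedy edge at each vertex, together with the winners and credits given by Theorem 1.

**Theorem 3.** Let $G$ be a mean-payoff game with $n$ vertices, $m$ edges and integer weights of absolute value at most $W$. Algorithm 1 computes the winning partition of $G$, positional winning strategies for both players, and all credits. The strategy for Min needs only the minimum credit. The algorithm calls the solver once, on a game with $O(m\log(nW))$ vertices and edges and weights of absolute value $O(n^2W)$. It performs $O(m\log(nW))$ further arithmetic operations on numbers of $O(\log(nW))$ bits.

*Proof.* Let $\rho$ be a two-sided measure. Setting $x_v=U+\rho(v)$, and defining $x_{v'}$ by its equation, gives a solution of $S(G)$. All node and edge values lie in $[0,M+2U]$, so this solution is $L$-bounded.

Each simple cycle of $S(G)$ corresponds to a simple cycle $C$ of $G$ and has weight $\hat w(C)$, which is non-zero by (1). By Theorem 2 and downward induction on $k$, step 2 therefore recovers $\rho$. Theorem 1 shows that the output is correct.

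The bounds follow from $|S(G)|=O(m)$ and $2^{L-1}\le M+2U=O(n^2W)$. ∎

### 5.2 Values and Optimal Strategies

The values are found by the usual simultaneous binary search, as in [3]. Algorithm 1 then supplies the strategies.

**Theorem 4.** For $G$ as in Theorem 3, all values and a pair of optimal positional strategies can be computed using

- $O(\log(nW))$ solver calls on reweighted subgraphs of $G$, with weights $O(n^2W)$;
- one solver call on a game with $O(m\log(nW))$ vertices and edges and weights $O(n^4W)$;
- $O(m\log(nW))$ further arithmetic operations.

If the values are given, the calls in the first item are not needed.

*Proof.* Let $g(v)=\lceil n^2\,\mathrm{val}(v)\rceil$ and let
$$I_v=\big((g(v)-1)/n^2,\ g(v)/n^2\big].$$
Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. So $\mathrm{val}(v)$ is the only such fraction in $I_v$, and the classes of equal $g$ are the classes of equal value.

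A union of value classes is closed under the choices of optimal strategies of both players. It therefore induces a subgame with the same values. In this subgame, with weights $n^2w-j$ for an integer $j$, Max wins exactly the vertices with $g(v)>j$.

We determine $g$ by binary search on $[-n^2W,n^2W]$. At each stage, vertices with the same search interval form a union of value classes. One call on the disjoint union of the corresponding reweighted subgames halves all intervals.

Next, let $G_0$ be $G$ without the edges between different value classes. Apply Theorem 3 to the disjoint union of two copies of $G_0$. In the first copy, an edge $e$ leaving $v$ has weight $n^2w(e)-g(v)$. In the second, it has weight $n^2w(e)-g(v)+1$.

Min wins all of the first copy. Every simple cycle of $G_0$ through $v$ that the computed strategy allows has mean $w$-weight at most $g(v)/n^2$. By the property of $I_v$, this mean is at most $\mathrm{val}(v)$. When Min uses the same strategy in $G$, the value never increases. So each play eventually stays in one class, whose value is at most the initial one, and the strategy is optimal.

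Symmetrically, Max wins all of the second copy. The simple cycles through $v$ allowed by the computed strategy have mean greater than $(g(v)-1)/n^2$, hence at least $\mathrm{val}(v)$. This strategy is optimal in $G$ by the same argument.

Finally, the values are the means of the cycles reached under the two strategies. ∎

**Running time.** Values, credits and pairs of optimal positional strategies each determine the winning partition in a linear number of operations. Theorems 3 and 4 give the converse.

**Corollary 1.** Let $\alpha\ge1$. For mean-payoff games with integer weights, if one of the following can be computed in time $m^\alpha(\log(mW))^{O(1)}$, then so can all the others:

1. the winning partition;
2. the winning partition with positional winning strategies for both players;
3. all credits;
4. all values;
5. a pair of optimal positional strategies.

## 6 A Lower Bound for Local Reductions

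**Definition 6.** A *local reduction* maps a game $G$, given with its weight bound $W$, to a mean-payoff game whose vertices are partitioned into *gadgets* $\Gamma_v$, one for each $v\in V$. It must satisfy three conditions.

1. The gadget $\Gamma_v$, with its owners, outgoing edges and weights, depends only on $n$, $W$, $v$, the owner of $v$, and the targets and weights of the edges leaving $v$.
2. Edges from $\Gamma_v$ lead only to $\Gamma_v$ and to the gadgets of successors of $v$.
3. A move at $v$ is determined by the data in condition 1 and the winners in the gadgets in condition 2. These moves form strategies that win on the respective winning regions of $G$.

Algorithm 1 is local. The gadget $\Gamma_v$ consists of the positions and rounds belonging to the four nodes contributed by $v$ and to their outgoing edges. It has $O(\log(nW))$ vertices per edge leaving $v$.

**Theorem 5.** Let $\ell\ge1$, $n=3\ell+3$ and $W=2^\ell$. For every local reduction there is a game with these parameters in which some vertex of out-degree one gets a gadget with at least $\ell/2=\Omega(\log(nW))$ vertices.

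*Proof.* For each of the $2^\ell$ odd integers $y$ with $|y|<2^\ell$, define a game $G_y$ as follows. Unspecified weights are zero, and unspecified owners are Max.

- Vertices $a$ and $b$ each have one edge, to $h$, with weights $y$ and $-y$ respectively.
- Vertex $p_0$ has one edge, to $a$, and $q_0$ has one edge, to $b$.
- For $1\le i<\ell$, the Max vertex $p_i$ has edges of weight $-2^{\ell-i}$ to $p_{i-1}$ and $q_{i-1}$. The Min vertex $q_i$ has edges of weight $2^{\ell-i}$ to the same two vertices.
- For $0\le i<\ell$, the Min vertex $u_i$ has edges to $p_i$ and $q_i$.
- The Max vertex $h$ has an edge to every $u_i$.

Put $y_0=y$ and $y_i=|y_{i-1}|-2^{\ell-i}$ for $1\le i<\ell$. By induction, $y_i$ is odd and $|y_i|<2^{\ell-i}$. In particular $|y_{\ell-1}|=1$. Working backwards, the signs of $y_0,\dots,y_{\ell-1}$ determine $y$.

Every cycle passes through $h$. Consider the finite game in which the players optimise the total weight until $h$ is reached. Its value is $y_i$ at $p_i$, $-y_i$ at $q_i$, and $-|y_i|$ at $u_i$. So Min wins everywhere in $G_y$. If a positional strategy of Min moves from $u_i$ to the successor of value $|y_i|$, then Max can make every return to $h$ worth at least 1, and wins. Hence the winning moves at the vertices $u_i$ determine the signs, and so they determine $y$.

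Only $\Gamma_a$ and $\Gamma_b$ depend on $y$. Let $B$ be the set of their vertices that are entered from the remaining gadgets. This set does not depend on $y$.

Stop every play on reaching $B$, and award it to the winner of the vertex reached. This changes no winner outside $\Gamma_a\cup\Gamma_b$, because a winning strategy keeps the play inside its player's winning region. So the winners on $B$ determine the winners in all remaining gadgets. They therefore determine the moves at all $u_i$, and hence $y$. It follows that $|B|\ge\ell$, so one of $\Gamma_a$ and $\Gamma_b$ has at least $\ell/2$ vertices. ∎

## 7 Conclusions and Future Work

We have established two results.

1. Any solver for mean-payoff games yields winning strategies for both players, and all credits, in one call on a game with $O(\log(nW))$ times as many edges. Values and optimal strategies need $O(\log(nW))$ more calls, on games with at most $m$ edges.
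2. Among local reductions, the logarithmic gadget size cannot be improved in the worst case.

Two questions remain. First, the threshold game has vertices for every edge of the original game, so on dense games it does not preserve bounds stated in $n$ alone. We do not know whether $n\cdot(\log(nW))^{O(1)}$ vertices suffice. Second, Theorem 5 leaves room for a non-local reduction whose overhead is polylogarithmic in $n$ and independent of the weights.

## References

1. D. Andersson and P. B. Miltersen. The complexity of solving stochastic games on graphs. *ISAAC*, 2009.
2. P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba. Infinite runs in weighted timed automata with energy constraints. *FORMATS*, 2008.
3. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38, 2011.
4. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
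5. C. Comin and R. Rizzi. An improved pseudo-polynomial upper bound for the value problem and optimal strategy synthesis in mean payoff games. arXiv:1503.04426, 2015.
6. D. Dorfman and U. Zwick. Strategy recovery for mean-payoff games is as hard as solving them from scratch. arXiv:2610.25188, 2026.
7. A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.
8. U. Feige and J. Kilian. Making games short. *STOC*, 1997.
9. M. Gazda and T. A. C. Willemse. Strategy derivation for small progress measures. arXiv:1407.2149, 2014.
10. V. A. Gurvich, A. V. Karzanov and L. G. Khachiyan. Cyclic games and an algorithm to find minimax cycle means in directed graphs. *USSR Computational Mathematics and Mathematical Physics* 28, 1988.
11. M. Jurdziński. Deciding the winner in parity games is in UP ∩ co-UP. *Information Processing Letters* 68, 1998.
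12. M. Jurdziński, R. Morvan, P. Ohlmann and K. S. Thejaswini. A symmetric attractor-decomposition lifting algorithm for parity games. arXiv:2010.08288, 2020.
13. T. Lu, H. Xiao and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
14. OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
15. U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.
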